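# An Exact Equivalence of SVMs and Convex Hull Separation for Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines (SVMs) are often trained with kernels that are not conditionally positive definite (non-cpd). Haasdonk showed that every local optimum of such an SVM gives a locally closest pair of two reduced convex hulls in a pseudo-Euclidean space. His converse assumes the second order optimality condition of the SVM itself. We determine exactly which convex hull solutions are SVM solutions, for every symmetric kernel and without nondegeneracy assumptions. Local optimality transfers if and only if the two regularization parameters vary monotonically with each other along nearby solutions. For all but finitely many reduction parameters this depends on a single sign, that of the squared length of the common perpendicular of two affine subspaces. At the remaining parameters the question is coNP-hard. We also show that every stationary point whose normal vector has positive squared norm is a global Euclidean margin maximizer in a suitable isometric embedding.

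**Keywords:** support vector machine, indefinite kernel, reduced convex hull, local optimality, margin maximization

## 1 Introduction

For cpd kernels, training an SVM amounts to finding closest points of two reduced convex hulls [1, 5]. The relation between the penalty $C$ of the first problem and the reduction parameter $\mu$ of the second is well understood [2]. This theory rests on convexity.

Many useful similarity measures are not cpd. One can then modify the spectrum [9, 18], learn a positive semidefinite substitute [13], or solve a stabilization problem in a Krein space [12], which amounts to flipping the spectrum [17]. One can also keep the nonconvex SVM dual and compute a stationary point [11]. We study this last approach.

Its geometric meaning was found by Haasdonk [10, Proposition 4]. He proved that stationary points and local optima of the SVM dual rescale to stationary points and local optima of the convex hull (CH) problem. Conversely, he transferred stationarity when both classes have an unbounded support vector and a certain multiplier is positive. To transfer local optimality, he assumed nonnegative curvature in all critical directions of the SVM dual. For a stationary point this assumption is equivalent to the conclusion. It therefore leaves open which closest pairs are SVM optima, and we know of no later work that settles this. We give necessary and sufficient conditions, and we strengthen the forward direction as well.

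Section 2 fixes the notation. Section 3 introduces the geometric quantities attached to a CH solution. Section 4 states the main result and gives an example. Section 5 treats global optimality and margin maximization, and Section 6 shows the limits of the criteria. Section 7 concludes. The proofs are in the appendix.

## 2 Notation

We write $\mathbf 1$ for the vector of ones and $|\cdot|$ for the Euclidean norm. A point of a minimization problem is *stationary* if the derivative in every feasible direction is nonnegative. A feasible direction is *critical* if this derivative is zero. We use two classical facts.

**Lemma 1 (Quadratic Programs).** *Let $g$ be a quadratic function with Hessian $H$ on a nonempty polyhedron $P$.*

*i) [4, 15] A stationary point is a local minimizer if and only if $v^THv\ge0$ for all critical directions $v$.*

*ii) [6] Suppose that $u^THu\ge0$ on the recession cone of $P$ and that $g$ has no minimizer on $P$. Then there are $v\in P$ and a recession direction $u$ with $u^THu=0$ and $\nabla g(v)^Tu<0$.*

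By i), the second order definition of a local optimum in [10] agrees with the usual one.

### 2.1 SVM

Let $k$ be a symmetric function on $\mathcal X^2$. It is *cpd* if all its kernel matrices are positive semidefinite on $\mathbf 1^\perp$. Let $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, $i=1,\dots,n$, be training data containing both labels, and put $Q_{ij}=y_iy_jk(x_i,x_j)$. For $C>0$ the SVM dual is
$$\max_\alpha\ J(\alpha):=\mathbf 1^T\alpha-\tfrac12\alpha^TQ\alpha\quad\text{s.t.}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0.\tag{SVM-DU}$$
The decision function is $f(x)=\sum_i\alpha_iy_ik(x_i,x)+b$. The point $\alpha=0$ is never stationary, since raising one coefficient in each class increases $J$ to first order.

### 2.2 Pseudo-Euclidean Spaces

The space $\mathbb R^{(p,q)}$ is $\mathbb R^{p+q}$ with $\langle z,z'\rangle=z^TMz'$, where $M=\operatorname{diag}(I_p,-I_q)$. We write $\|z\|^2=\langle z,z\rangle$, which may be negative. The last $q$ coordinates form the *imaginary part* of $z$.

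The training points have an embedding $\Phi$ into such a space with
$$\|\Phi(x_i)-\Phi(x_j)\|^2=k(x_i,x_i)-2k(x_i,x_j)+k(x_j,x_j),$$
see [8, 18] or [10, Proposition 1]. Put $w(v)=\sum_iv_iy_i\Phi(x_i)$. Expanding the squared distances gives
$$u^TQv=\langle w(u),w(v)\rangle\qquad\text{whenever }y^Tu=y^Tv=0.\tag{1}$$

## 3 Closest Points of Convex Hulls in $\mathbb R^{(p,q)}$

The convex hull problem with parameter $\mu>0$ is
$$\min_{\bar\alpha}\ \bar\alpha^TQ\bar\alpha\quad\text{s.t.}\quad0\le\bar\alpha_i\le\mu,\quad y^T\bar\alpha=0,\quad\mathbf 1^T\bar\alpha=2.\tag{CH-DU}$$
The points $z^\pm=\sum_{y_i=\pm1}\bar\alpha_i\Phi(x_i)$ range over the reduced convex hulls of the classes, and the objective is $\|z^+-z^-\|^2$. Let $D(\mu)$ be the minimum, with $D(\mu)=+\infty$ if the problem is infeasible.

To compare the two problems, put
$$B=\{\beta\in[0,1]^n:y^T\beta=0\},\qquad\sigma(v)=\tfrac12\mathbf 1^Tv,\qquad F_r(\beta)=\tfrac12\beta^TQ\beta-2r\sigma(\beta)\quad(r\in\mathbb R).$$
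With $\alpha=C\beta$, (SVM-DU) is the minimization of $F_{1/C}$ on $B$. With $\bar\alpha=\mu\beta$, (CH-DU) is the minimization of any $F_r$ on the slice $\sigma=1/\mu$ of $B$. Each nonzero $\beta\in B$ thus determines its own parameter $\mu=1/\sigma(\beta)$. We call $\beta$ *CH-stationary*, or a *CH-local optimum*, if it has that property on its slice.

By the Karush–Kuhn–Tucker (KKT) conditions, $\beta$ is CH-stationary if and only if there are multipliers $\lambda_+,\lambda_-$ such that
$$m_i:=(Q\beta)_i-\lambda_{y_i}\quad\text{satisfies}\quad m_i\ge0\ \text{ if }\beta_i<1,\qquad m_i\le0\ \text{ if }\beta_i>0.\tag{2}$$
This says $l_\pm\le\lambda_\pm\le h_\pm$, where
$$l_\pm=\max\{(Q\beta)_i:y_i=\pm1,\ \beta_i>0\},\qquad h_\pm=\min\{(Q\beta)_i:y_i=\pm1,\ \beta_i<1\}$$
and $\min\emptyset=+\infty$. The possible values of $\frac12(\lambda_++\lambda_-)$ form the interval
$$R(\beta)=\{r\in\mathbb R:\ l_++l_-\le2r\le h_++h_-\}.$$

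The *margin set* is $E=\{i:m_i=0\}$. Suppose that both classes have an unbounded coefficient $0<\beta_i<1$. Then the multipliers are unique and $E$ meets both classes. The *margin flats* are the affine hulls
$$A^\pm=\operatorname{aff}\{\Phi(x_i):i\in E,\ y_i=\pm1\}.$$
A *common perpendicular* is a difference $a^+-a^-$, with $a^\pm\in A^\pm$, that is orthogonal to the directions of both flats. By (1), it has the form $w(u)$, where $(u,\theta_+,\theta_-)$ solves the linear system
$$u_i=0\ \ (i\notin E),\qquad(Qu)_i=\theta_{y_i}\ \ (i\in E),\qquad y^Tu=0,\qquad\sigma(u)=1.\tag{3}$$
Its squared length is
$$\delta(\beta):=u^TQu=\theta_++\theta_-.$$
This number is well defined, because two solutions satisfy $u^TQu=u^TQu'=u'^TQu'$.

## 4 Equivalence of SVM and CH in $\mathbb R^{(p,q)}$

The following main result contains [10, Proposition 4].

**Proposition 2 (Exact Equivalence of SVM and CH).** *For every symmetric $k$ and every training set there is a finite set $\mathcal S\subset(0,\infty)$ with the following properties. Let $0\ne\beta\in B$ and $C>0$, and put*
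$$r=1/C,\quad\mu=1/\sigma(\beta),\quad\rho=\mu/C,\quad\alpha=C\beta,\quad\bar\alpha=\mu\beta,\quad w=z^+-z^-.$$

*i) $\alpha$ is stationary for (SVM-DU) if and only if $\bar\alpha$ is stationary for (CH-DU) and $r\in R(\beta)$.*

*Assume from now on that this holds.*

*ii) $\alpha$ is a local optimum if and only if $\bar\alpha$ is a local optimum and every CH-local optimum $\beta'$ sufficiently near $\beta$, with parameter $\mu'$, satisfies*
$$(r'-r)(\mu'-\mu)\le0\ \text{ for all }r'\in R(\beta'),\qquad\text{and}\qquad r\in R(\beta')\ \text{ if }\mu'=\mu.\tag{4}$$

*iii) Let $\bar\alpha$ be a local optimum. If $\mu\notin\mathcal S$, then both classes have an unbounded coefficient, the margin flats have a common perpendicular, and*
$$\alpha\text{ is a local optimum}\iff\delta(\beta)\ge0.\tag{5}$$
*For every $\mu$, $\alpha$ is a local optimum if $r$ is an interior point of $R(\beta)$, or if no coefficient is at its upper bound.*

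*iv) $\alpha$ is a global optimum if and only if $D(t\mu)\ge t^2\|w\|^2+4\rho\,t(1-t)$ for all $t>0$.*

*v) Let $b$ be any KKT offset and $\xi_i=\max\{0,1-y_if(x_i)\}$. In $\mathbb R^{(p,q)}$ the decision function is*
$$z\mapsto\rho^{-1}\big\langle w,\ z-\tfrac12(z^++z^-)\big\rangle-\tfrac\mu2\sum_iy_i\xi_i.$$
*For $w\ne0$, the SVM plane therefore equals the CH plane, which bisects $z^+z^-$, if and only if $\sum_iy_i\xi_i=0$.*

*The set $\mathcal S$ has at most $n+2\cdot3^n$ elements, and $O(n^{p+q+1})$ elements for fixed $p+q$.*

The main contribution lies in ii) and iii). Condition (4) says that $C$ does not decrease when $\mu$ increases. Such monotonicity holds in the convex case [2]. Part ii) shows that without convexity it is exactly what local optimality requires. Part iii) replaces the cone condition of [10] by one linear system.

Reading stability from the slope of a solution branch is a classical idea for smooth variational problems [14]. Here no branch is assumed to exist, and neither strict complementarity nor a nonsingular Hessian is required. In particular, the data need not be in general position.

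The other parts complete the statement by adapting known arguments. Part i) is a comparison of KKT conditions, iv) is the supporting line principle for constrained and penalized problems (cf. [7]), and v) extends the offset relation of [5].

The sign in (5) can be negative even for a globally closest pair that classifies well. In $\mathbb R^{(1,1)}$ take the positive points $x_1=(1,-3)$, $x_2=(3,4)$, the negative points $-x_1,-x_2$, and $\mu=4/7$. The differences of points of the two reduced hulls are
$$2(1+2t,\ 7t-3),\qquad 3/7\le t\le4/7.$$
Their squared norm is concave in $t$, with endpoint values $676/49$ and $704/49$. Hence $\beta=(1,\frac34,1,\frac34)$ is the global CH optimum. Its squared distance is positive and it classifies all four points correctly. We have $R(\beta)=\{39/2\}$, so only $C=2/39$ gives an SVM stationary point. The margin flats are the points $\pm x_2$, and $\delta=\|(6,8)\|^2=-28$. Moving both unbounded coefficients together increases $J$. This pair is therefore not an SVM local optimum for any $C$.

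## 5 Global Optimality and Margin Maximization

In one case convexity of (CH-DU) alone rules out such examples.

**Proposition 3 (Hidden Convexity).** *Suppose that $v^TQv\ge0$ whenever $y^Tv=\mathbf 1^Tv=0$. Then every stationary point of (SVM-DU) is a global optimum, and all stationary points for a given $C$ have the same $\mu$.*

The hypothesis concerns only differences within classes. It holds, for example, in $\mathbb R^{(p,1)}$ when the imaginary coordinate is constant on each class. The SVM dual can still be nonconvex there.

For general data we use the freedom in the embedding. If $U$ belongs to $O(p,q)=\{U:U^TMU=M\}$, then $U\Phi$ is another isometric embedding. Reading its coordinates as Euclidean ones gives an ordinary convex SVM with dual objective
$$J_U(\alpha)=\mathbf 1^T\alpha-\tfrac12|Uw(\alpha)|^2.$$
Let $V(U)$ be its maximum, which is the optimal soft margin cost. Call $U$ *adapted* to $\alpha$ if $Uw(\alpha)$ has zero imaginary part.

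**Proposition 4 (Euclidean Margin Maximization).** *Let $\alpha$ be feasible for (SVM-DU) with $w(\alpha)\ne0$. An adapted $U$ exists if and only if $\|w(\alpha)\|^2>0$. For every adapted $U$ the following hold.*

*i) $\alpha$ is stationary if and only if it globally maximizes $J_U$. In that case both machines give the same classifier, and $Uz^+,Uz^-$ are globally closest points of the transformed reduced hulls in the Euclidean metric.*

*ii) A stationary $\alpha$ is a local optimum if and only if $U$ is a local maximizer of $V$.*

*iii) If $\alpha$ is a global optimum, then $U$ globally maximizes $V$. The converse holds for stationary $\alpha$ when $D(1)>0$.*

Positive squared norm is the suitability criterion of [10]. Every solution satisfying it is thus a margin maximizer in the usual sense, and local optima correspond to embeddings with locally *largest* soft margin cost. This is consistent with the unboundedness of the pseudo-Euclidean primal observed in [10]. Unlike in the spectrum flipping methods [9, 12, 17], the embedding here depends on the solution.

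## 6 Limits of the Criteria

No non-cpd kernel admits an unconditional converse on all training sets.

**Proposition 5 (Unconditional Converse).** *A symmetric $k$ is cpd if and only if the following holds for all training sets, where a pattern may be repeated with either label: for every CH-local optimum $\beta$ and every positive $r\in R(\beta)$, the point $\beta/r$ is a local optimum of (SVM-DU) with $C=1/r$.*

Moreover, no polynomial time test can replace (5) for all $\mu$, unless P = NP.

**Proposition 6 (Hardness at Exceptional Parameters).** *Given a rational kernel matrix, labels, $C$ and a stationary point $\alpha$, it is coNP-hard to decide whether $\alpha$ is a local optimum. This remains true if $q\le3$, both classes have an unbounded coefficient, and $\bar\alpha$ is a global optimum of (CH-DU) with positive value.*

The source of hardness is known. A matrix $A$ is *copositive* if $z^TAz\ge0$ for all $z\ge0$. Testing this is coNP-complete [16], even for matrices with two negative eigenvalues [3]. Proposition 6 adds that solving the convex hull problem globally does not remove the difficulty.

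## 7 Conclusion

We have characterized the stationary points, local optima and global optima of an SVM with an arbitrary symmetric kernel in terms of reduced convex hulls. Outside a finite set of parameters, a locally closest pair with positive multiplier $r$ is an SVM local optimum exactly when the common perpendicular of its margin flats has nonnegative squared length. At every parameter, monotonicity between $C$ and $\mu$ is the exact condition. Solutions with positive squared norm also recover their classical meaning as Euclidean margin maximizers after an isometry of the feature space.

## A Proofs

**Proof of Proposition 2 (Exact Equivalence of SVM and CH).**

i) For any real $r$, the KKT conditions for $F_r$ on $B$ require $Q\beta-r\mathbf 1+b_0y$ to have the signs in (2) for some $b_0$. This is (2) with $\lambda_\pm=r\mp b_0$. Hence $\beta$ is stationary for $F_r$ if and only if it is CH-stationary and $r\in R(\beta)$.

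For the remaining parts fix multipliers with $\lambda_++\lambda_-=2r$. If $y^Tv=0$, both class sums of $v$ equal $\sigma(v)$, so
$$v^TQ\beta=m^Tv+2r\sigma(v).\tag{6}$$
The derivative of $F_r$ in a feasible direction $v$ is therefore $m^Tv$, and every term $m_iv_i$ is nonnegative. The critical directions form the convex cone
$$T=\{v:\ y^Tv=0,\quad v_i=0\ (i\notin E),\quad v_i\ge0\ (\beta_i=0),\quad v_i\le0\ (\beta_i=1)\}.$$
Put $T_c=\{v\in T:\sigma(v)=c\}$. By Lemma 1 i),
$$\begin{aligned}\alpha\text{ is a local optimum}&\iff v^TQv\ge0\text{ on }T,\\ \bar\alpha\text{ is a local optimum}&\iff v^TQv\ge0\text{ on }T_0.\end{aligned}\tag{7}$$

ii) *Necessity.* Let $\beta$ minimize $F_r$ on $B\cap O$, where $O$ is an open ball around $\beta$. Restriction to the slice shows that $\bar\alpha$ is a local optimum.

Let $\beta'=\beta+u$ be CH-stationary. If $u$ is small enough, then $\beta+tu\in B\cap O$ for $0\le t\le3$, because $B$ is a polyhedron. Both $u$ and $-u$ are then feasible at $\beta'$. For $r'\in R(\beta')$, stationarity for $F_{r'}$ gives $u^TQ\beta'=2r'\sigma(u)$. Since $F_r$ is quadratic,
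$$0\le F_r(\beta+2u)-F_r(\beta)=2\nabla F_r(\beta')^Tu=4(r'-r)\sigma(u).$$
As $\sigma(u)=1/\mu'-1/\mu$, this is the first condition of (4).

If $\mu'=\mu$, the quadratic $t\mapsto F_r(\beta+tu)-F_r(\beta)$ vanishes at $0$ and $2$ and is nonnegative on $[0,3]$. It therefore vanishes identically. So $\beta'$ also minimizes $F_r$ on $B\cap O$, and i) gives $r\in R(\beta')$.

*Sufficiency.* Suppose that $\bar\alpha$ is a local optimum and $\alpha$ is not. By (7), the form $v^TQv$ is nonnegative on $T_0$ and takes a negative value on $T_c$ for some $c\in\{\pm1\}$. There are two cases.

(a) The form has a minimizer $u$ on $T_c$. Put $v=u$.

(b) It has none. The recession cone of $T_c$ is $T_0$, so Lemma 1 ii) gives $u\in T_0$ and $v\in T_c$ with $u^TQu=0$ and $v^TQu<0$.

In both cases $u$ minimizes the form on $T_{\sigma(u)}$, while $v\in T_c$ and $v^TQu<0$. We show that for all small $t>0$ the point $\beta'=\beta+tu\in B$ is a CH-local optimum violating (4).

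The KKT conditions at $u$ provide numbers $\theta_\pm$ such that $\tilde m_i=(Qu)_i-\theta_{y_i}$ satisfies, for $i\in E$,
$$\tilde m_i\ge0\ \text{ if }\beta_i=0,\ u_i=0,\qquad\tilde m_i\le0\ \text{ if }\beta_i=1,\ u_i=0,\qquad\tilde m_i=0\ \text{ otherwise}.$$
With multipliers $\lambda_\pm+t\theta_\pm$, the vector in (2) at $\beta'$ is $m'=m+t\tilde m$. It has the required signs on $E$. Outside $E$ we have $\beta'_i=\beta_i$, and $m'_i$ keeps the strict sign of $m_i$ for small $t$. Thus $\beta'$ is CH-stationary.

Let $d$ be a critical direction of the slice at $\beta'$. Then $d_im'_i=0$ for all $i$, so $d$ is supported on $E$. Its class sums vanish, and hence
$$d^TQu=\tilde m^Td=t^{-1}m'^Td=0.$$
Also $u+\varepsilon d\in T_{\sigma(u)}$ for small $\varepsilon>0$, since every sign constraint of $T$ that is active at $u$ is a bound active at $\beta'$. Minimality of $u$ now gives $d^TQd\ge0$. By Lemma 1 i), $\beta'$ is a CH-local optimum.

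For small $t$, every bound active at $\beta'$ is active at $\beta$, so $v$ is feasible at $\beta'$. For every $r'\in R(\beta')$, stationarity and (6) give
$$2r'c\le v^TQ\beta'=2rc+t\,v^TQu<2rc.$$
In case (a) we have $1/\mu'-1/\mu=tc$, so $(r'-r)(\mu'-\mu)>0$. In case (b) we have $\mu'=\mu$ and $r\notin R(\beta')$. Either way (4) fails arbitrarily near $\beta$.

iii) We first construct $\mathcal S$. Let $\eta\in\{-1,0,1\}^n$ be a vector that occurs as $\operatorname{sign}m$ in a solution of (2). Let $P_\eta$ be the polyhedron of all $(\beta,\lambda_+,\lambda_-)\in B\times\mathbb R^2$ with
$$\beta_i=0,\ m_i\ge0\ \ (\eta_i=1),\qquad\beta_i=1,\ m_i\le0\ \ (\eta_i=-1),\qquad m_i=0\ \ (\eta_i=0).$$
The values of $\sigma(\beta)$ on $P_\eta$ form a bounded interval $I_\eta$. Let $\mathcal S$ consist of the reciprocals of $1,\dots,n$ and of the positive endpoints of all $I_\eta$. Then $|\mathcal S|\le n+2\cdot3^n$.

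By (1), the vector with entries $(Q\beta)_i-y_i\langle w(\beta),\Phi(x_i)\rangle$ is orthogonal to $y^\perp$, so it is a multiple of $y$. Thus $m_i=y_i\langle w(\beta),\Phi(x_i)\rangle-\hat\lambda_{y_i}$ for suitable $\hat\lambda_\pm$. These are $n$ fixed linear forms in $(w(\beta),\hat\lambda_+,\hat\lambda_-)\in\mathbb R^{p+q+2}$. A central arrangement of $n$ hyperplanes in this space has $O(n^{p+q+1})$ faces, which gives the second bound on $|\mathcal S|$.

Now let $\mu\notin\mathcal S$ and $s=1/\mu$. Since $s$ is not an integer, each class has an unbounded coefficient. For $\eta=\operatorname{sign}m$, the number $s$ is interior to $I_\eta$. Choose points of $P_\eta$ with coefficient vectors $\beta^\pm$ such that $\sigma(\beta^-)<s<\sigma(\beta^+)$, and put
$$u^\pm=\frac{\beta^\pm-\beta}{|\sigma(\beta^\pm)-s|}\in T_{\pm1}.$$
Subtracting the equations $m_i=0$ for $i\in E$ shows that both $u^+$ and $-u^-$ solve (3). Hence a common perpendicular exists, $(u^\pm)^TQu^\pm=\delta$, and $v_0^TQu^\pm=0$ for all $v_0\in T_0$.

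If $\alpha$ is a local optimum, then $u^+\in T$ gives $\delta\ge0$. Conversely, let $\delta\ge0$ and $v\in T$. Put $t=|\sigma(v)|$, and take $u=u^-$ if $\sigma(v)\ge0$ and $u=u^+$ otherwise. Then $v_0=v+tu\in T_0$, and
$$v^TQv=v_0^TQv_0+t^2\delta\ge0.$$
By (7), this proves (5).

Next let $r$ be interior to $R(\beta)$. Relative interiors of intervals add, so the multipliers can be chosen with $l_+<\lambda_+<h_+$ or with $l_-<\lambda_-<h_-$. Then $E$ misses one class. Every $v\in T$ has $\sigma(v)=0$, so $T=T_0$ and (7) applies.

Finally, suppose that no $\beta_i$ equals $1$. Then $\pm\beta\in T$, so every $v\in T$ has the form $t\beta+v_0$ with $t\in\mathbb R$ and $v_0\in T_0$. By (6), $v^TQv=2r\sigma(\beta)t^2+v_0^TQv_0\ge0$.

iv) The minimum of $F_r$ on the slice with parameter $t\mu$ is $D(t\mu)/(2t^2\mu^2)-2r/(t\mu)$. These slices cover $B\setminus\{0\}$, which is dense in $B$. Compare with $F_r(\beta)=\|w\|^2/(2\mu^2)-2r/\mu$ and multiply by $2t^2\mu^2$.

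v) The KKT offsets are $b=C(\lambda_--\lambda_+)/2$. They give $y_if(x_i)=1+Cm_i$, and so $C\beta_im_i=-\xi_i$. By (1), $f$ is represented in feature space by an affine function with linear part $\langle w,\cdot\rangle/\rho$. Its values at $z^\pm$ are
$$\pm\sum_{y_i=\pm1}\bar\alpha_i(1+Cm_i)=\pm\Big(1-\mu\sum_{y_i=\pm1}\xi_i\Big).$$
Averaging gives the stated value at the midpoint. □

**Proof of Proposition 3 (Hidden Convexity).** Let $\beta$ be stationary for $F_r$ with $r>0$, and let $\beta'\in B$. Put
$$s=\sigma(\beta)>0,\qquad\Delta=\beta'-\beta,\qquad t=\sigma(\Delta)/s\ge-1,\qquad v=\Delta-t\beta.$$
Then $y^Tv=\mathbf 1^Tv=0$. By (6), $\Delta^TQ\beta=m^T\Delta+2rst$ and $\beta^TQ\beta=m^T\beta+2rs$. Therefore
$$\Delta^TQ\Delta=v^TQv+2t\,\Delta^TQ\beta-t^2\beta^TQ\beta=v^TQv+2t\,m^T\Delta+t^2(2rs-m^T\beta).$$
Inserting this in $F_r(\beta')-F_r(\beta)=m^T\Delta+\frac12\Delta^TQ\Delta$ gives
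$$F_r(\beta')-F_r(\beta)=(1+t)\,m^T\Delta+\tfrac12v^TQv+t^2\big(rs-\tfrac12m^T\beta\big).$$
By (2), $m^T\Delta\ge0$ and $m^T\beta\le0$. All three terms are nonnegative, and the last is positive unless $\sigma(\beta')=s$. Both claims follow. □

**Proof of Proposition 4 (Euclidean Margin Maximization).** In this proof write $w=w(\alpha)$. If $U$ is adapted, then $\|w\|^2=|Uw|^2>0$. Conversely, if $\|w\|^2>0$, extend $e=w/\|w\|$ to an orthonormal basis of $\mathbb R^{(p,q)}$, listing the positive vectors first. The coordinate map of this basis is adapted.

i) For adapted $U$ we have $MUw=Uw$, so $(Uw)^T(Uz)=\langle w,z\rangle$ for all $z$. Thus $J$ and $J_U$ have the same value and the same feasible directional derivatives at $\alpha$. The two machines also have the same linear part, and hence the same admissible offsets in feature space. Since $J_U$ is concave, its stationary points are its global maximizers. The claim about closest points follows from Proposition 2 i) for the Euclidean kernel, whose CH problem is convex.

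For the remaining parts note that a stationary $\alpha$ has $J(\alpha)=V(U)$. Also $|U'z|^2\ge\|z\|^2$ for all $U'\in O(p,q)$.

ii) Let $\alpha$ be a local optimum on the feasible polytope $P$. Let $\Pi$ be the image of $P$ under $\alpha'\mapsto(w(\alpha'),\mathbf 1^T\alpha')$, and let $\pi$ be the image of $\alpha$. For small $\varepsilon>0$, $\alpha$ maximizes $J$ on $\alpha+\varepsilon(P-\alpha)$. The image $\pi+\varepsilon(\Pi-\pi)$ is a neighbourhood of $\pi$ in the polytope $\Pi$. So $\pi$ locally maximizes $(z,\tau)\mapsto\tau-\frac12\|z\|^2$ on $\Pi$.

By i) and strict concavity in $z$, $\pi$ is the unique maximizer of $\tau-\frac12|Uz|^2$ on $\Pi$. By compactness, the corresponding maximizers $(z',\tau')$ for $U'$ tend to $\pi$ as $U'\to U$. For $U'$ near $U$ we obtain
$$V(U')\le\tau'-\tfrac12\|z'\|^2\le J(\alpha)=V(U).$$

Conversely, let $U$ locally maximize $V$. For feasible $\alpha'$ near $\alpha$, the unit vector $e'=w(\alpha')/\|w(\alpha')\|$ exists and is near $e$. Let $H_az=z-2\langle a,z\rangle a/\|a\|^2$ denote a reflection. Then $H_eH_{e+e'}$ lies in $O(p,q)$, maps $e'$ to $e$, and tends to the identity as $\alpha'\to\alpha$. So $U'=UH_eH_{e+e'}$ is adapted to $\alpha'$ and near $U$. Hence
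$$J(\alpha')=J_{U'}(\alpha')\le V(U')\le V(U)=J(\alpha).\tag{8}$$

iii) If $\alpha$ is a global optimum, then $J_{U'}\le J$ gives $V(U')\le J(\alpha)=V(U)$ for all $U'$. For the converse, every nonzero feasible $\alpha'$ has $\|w(\alpha')\|^2\ge\sigma(\alpha')^2D(1)>0$. It therefore has an adapted $U'$, and (8) applies. The case $\alpha'=0$ follows by continuity. □

**Proof of Proposition 5 (Unconditional Converse).** If $k$ is cpd, then $F_r$ is convex on $B$ and Proposition 2 i) applies.

Otherwise choose a smallest set $x_1,\dots,x_N$ whose kernel matrix $K$ has $c^TKc<0$ for some $c\perp\mathbf 1$. Then $N\ge2$. The form is nondegenerate on $\mathbf 1^\perp$: adding a multiple of a nonzero radical vector to $c$ could cancel a coordinate without changing $c^TKc$, contradicting minimality. For $\eta=(1,\dots,1,-1)^T$ there are therefore $a\perp\mathbf 1$ and $b_0\in\mathbb R$ with $Ka=\eta-b_0\mathbf 1$.

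For each $j$, take two copies of $(x_j,\eta_j)$ with coefficient $(1+\varepsilon\eta_ja_j)/2$, and one copy of $(x_j,-\eta_j)$ with coefficient $1$. For small $\varepsilon>0$ the coefficients of the first kind lie in $(0,1)$. The signed coefficients at $x_j$ add up to $\varepsilon a_j$, so this defines $\beta\in B$. With $\lambda_\pm=\varepsilon(1\mp b_0)$ we get $m_i=0$ on copies of the first kind and $m_i=-2\varepsilon$ on the others. Thus (2) holds and $\varepsilon\in R(\beta)$.

For $v\in T$, let $c_j$ be the sum of $y_iv_i$ over the copies of $x_j$. Then $c$ ranges over all of $\mathbf 1^\perp$, with $v^TQv=c^TKc$ and $\sigma(v)=-c_N$. The form is negative somewhere on $T$, and it is nonnegative on $T_0$ by minimality of $N$. By (7), $\beta$ is a CH-local optimum but $\beta/\varepsilon$ is not an SVM local optimum. □

**Proof of Proposition 6 (Hardness at Exceptional Parameters).** Let $A$ be a rational symmetric $N\times N$ matrix, scaled so that $|A_{ij}|\le\frac12$. Choose pseudo-Euclidean vectors $g_1,\dots,g_N$ with Gram matrix $A-\frac12\mathbf 1\mathbf 1^T$, and prepend two positive coordinates to their space. Put $L=6N$ and use the following data.

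| Point | Label | Copies | $\beta_i$ |
|---|---|---|---|
| $(\frac12,-\frac1{2L},0)$ | $+1$ | $L$ | $1$ |
| $(1,1,0)$ | $+1$ | $1$ | $\frac12$ |
| $(1,0,g_j)$, $1\le j\le N$ | $+1$ | $1$ each | $0$ |
| $(0,0,0)$ | $-1$ | $2L+1$ | $\frac12$ |

Their Gram matrix is rational and computable in polynomial time. If $A$ has two negative eigenvalues, we can take $q\le3$.

We have $w(\beta)=(\omega,0,0)$ with $\omega=(L+1)/2$. Condition (2) holds with $\lambda_+=\omega$ and $\lambda_-=0$, and $E$ consists of all points outside the first row. Hence $\alpha=C\beta$ is stationary for $C=2/\omega$.

Consider another point $\beta'$ of the same slice. Let $\tau\ge0$ be the mass removed from the first row, let $z\in[0,1]^N$ be the coefficients of the third row, and put $Z=\mathbf 1^Tz\le N$ and $\kappa=1+1/(2L)\le\frac32$. Then
$$w(\beta')=\Big(\omega+\tfrac\tau2,\ \ \kappa\tau-Z,\ \ \sum_jz_jg_j\Big).$$
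The last component has squared norm $z^TAz-Z^2/2\ge-Z^2$. Therefore
$$\|w(\beta')\|^2-\omega^2\ge\omega\tau+(\kappa\tau-Z)^2-Z^2\ge\tau(\omega-3N)\ge0.$$
So $\bar\alpha$ is a global CH optimum with positive value.

For $v\in T$, let $h=\sigma(v)$, let $z\ge0$ now denote the entries of $v$ in the third row, and put $Z=\mathbf 1^Tz$. Every pair $(h,z)\in\mathbb R\times\mathbb R^N_{\ge0}$ occurs, and
$$v^TQv=h^2+(h-Z)^2+z^TAz-\tfrac12Z^2=2\big(h-\tfrac12Z\big)^2+z^TAz.$$
By (7), $\alpha$ is a local optimum if and only if $A$ is copositive. The claim follows from the results of [16] and [3] stated in Section 6. □
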